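# Worst-case voltage overshoot of distributed reactive power feedback control on linearized grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the dual ascent controller of Bolognani, Carli, Cavraro and Zampieri can push a bus voltage beyond its limits after a change in active power. The setting is their synchronous algorithm on the linearized grid, with uniform X/R ratio and $m$ microgenerators.

Suppose that only voltage constraints are imposed, and that the step size is a fixed multiple $\eta\in(0,2)$ of their bound. Around strictly complementary equilibria, the worst-case amplification of small disturbances is $\Theta(m^{a}/\sqrt{\log m})$ for a load step and $\Theta(m^{a})$ for time-varying loads, where
$$a=\tfrac12\big(1-\sqrt{1-\eta/2}\,\big).$$
The upper bounds hold on all meshed grids, and one load on a single feeder attains them. On that feeder, every local linear law without unstable poles that reacts as promptly amplifies time-varying loads by at least $m^{\eta/8}$. With reactive power constraints as well, the worst-case amplification of a step is $\Theta(\sqrt m)$, however small the step size.

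## I. Introduction

Feedback control lets the microgenerators of a distribution grid regulate voltages without monitoring the loads. In the algorithm of [1], each agent integrates its own constraint violations into Lagrange multipliers and sets its reactive power accordingly. On the linearized grid, the loop converges to the optimal feasible configuration under an explicit bound on the step size.

Protection devices, however, respond to the voltage at one bus during the transient. Temporary violations appear in the simulations of [1], where they are attributed to the execution rate and to the exact primal step. It is natural to ask whether the convergence theorem can be supplemented by a bound on these violations that does not deteriorate as more generators are connected.

Related work has developed local integral controllers [2], shown that communication is needed under power limits [3], and treated hard limits and delays [4], [5]. Temporary violations have also been observed experimentally [6]. Tracking and robustness guarantees are usually given in Euclidean or weighted Euclidean norms [7], [8], or in terms of the matrices of a given grid [9]. The Euclidean argument bounds the amplification of a step at one bus by $O(\sqrt m)$. We know of no better general bound for this controller, and of no lower bound that grows with $m$.

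In this paper we determine the growth rate for the synchronous algorithm on the linearized model. With voltage constraints only and small disturbances, it is polynomial in $m$ for every fixed fraction of the step size bound. At the bound itself, the exponent is $\sin^2(\pi/8)\approx0.146$. We also show that other local linear laws with the same initial reaction cannot bring this exponent below $1/8$ for time-varying loads, and that power constraints raise the exponent for steps to $1/2$.

The phenomenon is related to string instability. The proof of Theorem 2 borrows from that literature a Bode-type argument [10] and a product form for an end-to-end transfer function [11]. Lemma 2 is a truncated version of the Stroock–Varopoulos inequality, in its complex form [12]. The parabolic level curves in Lemma 3 are familiar from $L^p$ spectral theory on hyperbolic manifolds [13]. The maximum and Euclidean norms of inverse Laplacians on domains are compared in [14]. Our extremal feeder realizes a section of the Hilbert L-matrix [15].

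Section III recalls the model and Section IV defines the overshoot. The results are stated in Section V and discussed in Section VI. Their proofs are in the appendices.

## II. Mathematical preliminaries and notation

We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_h$ for the $h$-th coordinate vector. The symbol $\|\cdot\|_p$ denotes the $\ell^p$ norm and the matrix norm it induces. A matrix $B$ of order at most $m$ satisfies $\|B\|_\infty\le m^{1/p}\|B\|_p$. If $B$ is symmetric, then $\|B\|_1=\|B\|_\infty$.

A *grounded Laplacian* is a symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums. Its inverse is entrywise nonnegative. Its principal submatrices and Schur complements are again grounded Laplacians [16].

We set $L=\log m$, with $m\ge2$. The letters $c,C$ denote positive constants that depend only on the parameter $\eta$ introduced below. They may change from line to line.

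## III. Model of the closed loop

### A. Physical layer

The grid is connected, and all lines have the same impedance angle $\theta\in(0,\pi/2)$. Let $s=\sin\theta$. There are $m$ microgenerators, not counting the point of common coupling (PCC).

Weight each line by the reciprocal of its impedance magnitude, and ground the resulting Laplacian at the PCC. Let $M$ be the microgenerator block of its inverse, and let $\sigma_{\max}$ be the largest eigenvalue of $M$. Then $G=M^{-1}$ is a grounded Laplacian.

We use the linearized model of [1, Sec. VIII], absorbing the factor $2/U_N^2$ into the powers, the multipliers and the step size. The normalized squared voltages $v$ and the reactive injections $q$ of the microgenerators satisfy
$$v(t)=v^0+sM\big(q(t)-q^0\big)+d(t).\tag{1}$$
Here $q^0$ is the unconstrained minimizer of the losses, and $v^0$ is the corresponding voltage profile. The disturbance $d(t)$ is the voltage shift that a change in active power would cause if $q$ were held fixed.

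A change $\Delta p$ at the microgenerator buses gives $d=\cos\theta\,M\Delta p$, so every vector $d$ can occur. If a load is attached to each of these buses, then $q^0$ and $v^0$ can also be prescribed freely.

### B. Cyber layer

Let $v_{\min}<v_{\max}$ and $q_{\min}<q_{\max}$. The synchronous algorithm is
$$
\begin{aligned}
q(t)&=q^0-s(\lambda_{\max}-\lambda_{\min})(t)-G(\mu_{\max}-\mu_{\min})(t),\\
\lambda_{\max}(t+1)&=[\lambda_{\max}(t)+\gamma(v(t)-v_{\max}\mathbf 1)]_+,\\
\lambda_{\min}(t+1)&=[\lambda_{\min}(t)+\gamma(v_{\min}\mathbf 1-v(t))]_+,
\end{aligned}\tag{2}
$$
with the same updates for $\mu_{\max},\mu_{\min}$ in terms of $q$ and its limits. The step size condition of [1, Thm. 1] reads
$$\gamma\,\|\Phi G\Phi^T\|_2\le2,\qquad \Phi=\begin{bmatrix}-sM& sM&-I&I\end{bmatrix}^T.\tag{3}$$

When only voltage constraints are imposed, the multipliers $\mu$ are absent. We then use the normalized step size
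$$\eta=\gamma s^2\sigma_{\max}.$$
The condition of [1, Cor. 1] is $\eta\le1$. We allow all $\eta\in(0,2)$.

## IV. The overshoot problem

The loop starts at an equilibrium of the undisturbed system, and the disturbance acts from $t=0$. The *violation* is
$$V(t)=\max_h\operatorname{dist}\big(v_h(t),[v_{\min},v_{\max}]\big).$$
In the rest of this section, only voltage constraints are imposed.

**Definition 1 (Overshoot gains).** An equilibrium is *regular*, or strictly complementary, if every active constraint has a positive multiplier. At a regular equilibrium, let
$$\Omega_{\rm var}=\lim_{\delta\downarrow0}\frac1\delta\sup\big\{V(t):\ t\ge0,\ \|d(\tau)\|_\infty\le\delta\text{ for all }\tau\big\}.$$
The gain $\Omega_{\rm step}$ is defined in the same way with $d$ constant in time.

**Lemma 1.** Let $\mathcal S\neq\emptyset$ be the set of buses with an active constraint at a regular equilibrium. Put
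$$\hat M=M_{\mathcal{SS}}/\sigma_{\max},\qquad P=I-\eta\hat M,\qquad g(0)=I,\qquad g(t)=P^t-P^{t-1}.$$
Then
$$\Omega_{\rm step}=\sup_{t\ge0}\|P^t\|_\infty,\qquad \Omega_{\rm var}=\max_h\sum_{t\ge0}\|g(t)\mathbf 1_h\|_1 .$$

*Proof.* Let $e$ and $\xi$ be the deviations from equilibrium of $v_{\mathcal S}$ and $s^2\sigma_{\max}(\lambda_{\max}-\lambda_{\min})_{\mathcal S}$. While the active multipliers stay positive and the other constraints stay slack,
$$\xi(t+1)=\xi(t)+\eta e(t),\qquad e(t)=d_{\mathcal S}(t)-\hat M\xi(t).$$
The spectrum of $P$ lies in $(-1,1)$, so $\xi=O(\delta)$ uniformly in time. Hence this regime persists when $\delta$ is small. It gives $e(t)=\sum_{\tau\le t}g(t-\tau)d_{\mathcal S}(\tau)$, which equals $P^td_{\mathcal S}$ for a step. Maximizing over the signs of $d$ gives the formulas. ∎

The following grid will turn out to be extremal.

**Definition 2 (Harmonic feeder).** The microgenerators lie on a path and are numbered from its far end. The line between $h$ and $h+1$ has impedance magnitude $1/(h(h+1))$. The line between $m$ and the PCC has impedance magnitude $1/m$. Thus
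$$M_{hk}=1/\max(h,k).$$
The loads are chosen so that every bus is at $v_{\max}$ with a positive multiplier.

On this feeder, a load at bus $m$ produces a disturbance proportional to $\mathbf 1$. Since $\sum_kM_{hk}k^{-1/2}\le4h^{-1/2}$, the Schur test gives the first of the bounds
$$\sigma_{\max}\le4,\qquad \operatorname{tr}M\ge\log m.\tag{4}$$

## V. Overshoot analysis

### A. Voltage constraints

**Theorem 1.** Consider (1)–(2) with voltage constraints only. Fix $\eta\in(0,2)$ and let $a=\frac12(1-\sqrt{1-\eta/2})$.

1. On every grid and at every regular equilibrium,
$$\Omega_{\rm step}\le C\frac{m^a}{\sqrt{\log m}},\qquad\Omega_{\rm var}\le Cm^a .$$
2. On the harmonic feeder,
$$\Omega_{\rm step}\ge c\frac{m^a}{\sqrt{\log m}},\qquad\Omega_{\rm var}\ge cm^a .$$
Both lower bounds are attained by varying only the load at bus $m$. The first is reached at an iteration $t_0+O(\sqrt{\log m})$, where
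$$t_0=\frac{\eta\log m}{16\sqrt{1-\eta/2}} .$$

The proof is in Appendices A and B.

A large step can change the active set, and the loop is then nonlinear. The same exponent still governs the voltage changes from one iteration to the next.

**Proposition 1.** Suppose that there are no power constraints and that each bus has a single voltage limit, upper or lower. Fix $\eta\in(0,2)$. On every grid, from every equilibrium, a step $d$ of any size gives
$$\max_h\Big(\sum_{t\ge0}|v_h(t+1)-v_h(t)|^2\Big)^{1/2}\le Cm^a\|d\|_\infty .$$
In particular, $V(t)\le(1+Cm^a\sqrt t)\|d\|_\infty$. On the harmonic feeder, a small step at bus $m$ makes the left side at least $cm^a(\log m)^{-1/4}\|d\|_\infty$.

This proposition and the remaining results are proved in Appendix C.

### B. Other local control laws

One might try to remove the overshoot by adding momentum or filtering, or by tuning each agent separately. Consider a radial grid whose microgenerators lie on one path from the PCC, at an operating point where every bus is held at a voltage limit.

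Let $e_h$ and $\Delta q_h$ be the deviations at bus $h$. A *local linear law* is
$$s\,\Delta q_h=-K_h(\zeta)\,e_h ,$$
where each transfer function $K_h$ is real rational and strictly proper, with no poles in $|\zeta|>1$. Integrators are allowed. The $K_h$ may have any order, and may be designed with full knowledge of the grid.

With $K=\operatorname{diag}(K_h)$, the loop is $e=S(\zeta)d$, where $S=(I+MK)^{-1}$. We again write $\Omega_{\rm var}$ for its peak-to-peak gain. The *immediate gain* of agent $h$ is $\alpha_h=\lim_{\zeta\to\infty}\zeta K_h(\zeta)$.

Algorithm (2) corresponds to $K_h=\eta/(\sigma_{\max}(\zeta-1))$, and we denote its sensitivity by $S_\eta$. For $r>1$, the vector $S(r)d$ is the mean of the step response with weights proportional to $r^{-t}$.

**Theorem 2.** On such a grid, every local linear law with $\Omega_{\rm var}<\infty$ satisfies, for all $r>1$,
$$\Omega_{\rm var}\ge|\det S(r)|^{-(r-1)/2},\qquad \Omega_{\rm var}\ge\exp\Big(\frac12\sum_h\alpha_hM_{hh}\Big).$$

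**Corollary 1.** Consider a local linear law on the harmonic feeder.

1. If every immediate gain is at least that of (2), namely $\eta/\sigma_{\max}$, then $\Omega_{\rm var}\ge m^{\eta/8}$.
2. If for some $r>1$ we have $\|S(r)d\|_2\le\|S_\eta(r)d\|_2$ for all $d$, then
$$\Omega_{\rm var}\ge m^{\frac{r-1}8\log\left(1+\frac\eta{r-1}\right)}.$$

Since $a=\eta/8+O(\eta^2)$, the exponent of the plain integrator is optimal to first order in $\eta$ among local linear laws with the same immediate gain.

| $\eta$ | Exponent $a$ of algorithm (2) | Lower bound $\eta/8$ for local linear laws |
|---|---|---|
| $1/2$ | $\sin^2(\pi/12)\approx0.067$ | $0.0625$ |
| $1$ | $\sin^2(\pi/8)\approx0.146$ | $0.125$ |
| $3/2$ | $0.25$ | $0.1875$ |

**Remark 1.** Locality is essential here. The non-diagonal law $K=G/(\zeta-1)$ uses only measurements from neighbors. It gives $S=(1-\zeta^{-1})I$, and hence $\Omega_{\rm var}=2$. This observation concerns only the linear loop with all buses held at their limits.

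### C. Voltage and power constraints

The exponent in Theorem 1 tends to zero with $\eta$. For the complete algorithm, reducing the step size does not help.

**Theorem 3.** Consider (1)–(2) with both kinds of constraints.

1. Under (3), on every grid and from every equilibrium, a step $d$ of any size gives $\sup_tV(t)\le\sqrt{2m}\,\|d\|_\infty$.
2. For every $m\ge3$ there are a radial grid and an equilibrium with the following property. For each $\gamma>0$ satisfying (3), some step $d\ne0$ leaves the constraints feasible and gives
$$\sup_tV(t)\ge\tfrac12\sqrt m\,\|d\|_\infty .$$

## VI. Conclusions

The convergence results of [1] cannot be supplemented by an overshoot bound that is independent of the network size. With voltage constraints and small disturbances, the step size fixes the growth exponent exactly. With power constraints as well, the Euclidean bound already has the right order.

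These are worst-case asymptotic statements. For $\eta\le1$ the exponent in Theorem 1 is small, so that theorem also improves considerably on the Euclidean guarantee.

We have not determined the peak over all times for large steps with voltage constraints only, since the bound in Proposition 1 contains a factor $\sqrt t$. The asynchronous algorithm, clipped set-points and the nonlinear power flow equations are not covered.

## Appendix A. Resolvent estimates

In Appendices A and B, $\hat M$ is any matrix of order at most $m$ whose inverse $\hat G$ is a grounded Laplacian with $\hat G\succeq I$. The matrix in Lemma 1 has this property. For $z=x+iy\notin[1,\infty)$, define
$$R(z)=(I-z\hat M)^{-1}=I+z(\hat G-z)^{-1},\qquad A(z)=\tfrac12\big(1-\Re\sqrt{1-z}\big).$$
Put $x_0=\eta/2$ and $b_0=\sqrt{1-x_0}$, so that $A(x_0)=a$.

**Lemma 2.** Let $b\in[0,1)$ and $p=2/(1-b)$. Let $\kappa\in\mathbb R$ and $\beta\ge0$ satisfy $\beta^2=1-b^2(1+\kappa^2)$. For $k\in(0,\infty]$, put $\omega(r)=\min(r,k)^{p-2}$. If $(\hat G-z)u=f$, then
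$$
\begin{aligned}
(\beta^2-x+\kappa y)\sum_h\omega(|u_h|)|u_h|^2&+(1-\beta)^2k^{p-2}\sum_h(|u_h|-k)_+^2\\
&\le\sqrt{1+\kappa^2}\sum_h\omega(|u_h|)|u_h||f_h| .
\end{aligned}\tag{5}
$$
Terms containing $(\,\cdot-k)_+$ are omitted when $k=\infty$.

*Proof.* Define
$$\psi(w)=\omega(|w|)w,\qquad \Psi(r)=\beta\sqrt{\omega(r)}\,r+(1-\beta)k^{p/2-1}(r-k)_+ .$$
At a point $w=re^{i\varphi}$, consider a velocity $\dot w=(X+iY)e^{i\varphi}$. If $0<r<k$, then $\dot\psi=r^{p-2}((p-1)X+iY)e^{i\varphi}$. Therefore
$$
\begin{aligned}
\Re\big[(1+i\kappa)\overline{\dot\psi}\,\dot w\big]&=r^{p-2}\big[(p-1)X^2+Y^2-\kappa(p-2)XY\big]\\
&\ge r^{p-2}\Big[p-1-\tfrac14\kappa^2(p-2)^2\Big]X^2=\Psi'(r)^2X^2 .
\end{aligned}
$$
If $r>k$, the left side is $k^{p-2}(X^2+Y^2)$, which is again at least $\Psi'(r)^2X^2$. Integrating along a segment and applying Cauchy–Schwarz gives
$$\Re\big[(1+i\kappa)\overline{(\psi(w)-\psi(w'))}\,(w-w')\big]\ge\big(\Psi(|w|)-\Psi(|w'|)\big)^2 .$$

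Set $u_0=0$. Sum this inequality over the pairs $(u_h,u_l)$, with weight $-\hat G_{hl}$ for $1\le h<l$ and weight $(\hat G\mathbf 1)_l$ for $h=0$. Writing $\Psi_h=\Psi(|u_h|)$, we obtain
$$\Re\Big[(1+i\kappa)\sum_h\overline{\psi(u_h)}(\hat Gu)_h\Big]\ge\sum_{h,l}\hat G_{hl}\Psi_h\Psi_l\ge\sum_h\Psi_h^2 .$$
Both summands in the definition of $\Psi$ are nonnegative, so $\Psi^2$ is at least the sum of their squares. Substituting $\hat Gu=zu+f$ gives (5). ∎

Taking $k=\infty$ and applying Hölder's inequality, we get
$$\|(\hat G-z)^{-1}\|_p\le\frac{\sqrt{1+\kappa^2}}{\beta^2-x+\kappa y}\tag{6}$$
whenever the denominator is positive. The truncation at $k$ lets us also treat the critical case, in which the denominator vanishes.

**Lemma 3.** There are $\varepsilon,\kappa_0\in(0,1)$ and $p_1>1/a$, depending only on $\eta$, with $\varepsilon<\min(x_0,1-x_0)$, such that:

(a) if $|x-x_0|\le\varepsilon$ and $|y|\le\varepsilon$, then $\|R(z)\|_\infty\le Cm^{A(x)-cy^2}$;

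(b) if $|z-x_0|\ge\varepsilon$ and $x-x_0\le\kappa_0|y|/4$, then $\|R(z)\|_\infty\le Cm^{1/p_1}$.

*Proof.* (a) Choose $b$ and $\kappa$ by $\sqrt{1-z}=b(1-i\kappa)$. Then $1-x=b^2(1-\kappa^2)$ and $y=2b^2\kappa$. Hence
$$\beta^2-x+\kappa y=0,\qquad 1/p=A(z).$$
As $z\to x_0$, the triple $(p,\kappa,\beta)$ tends to $(1/a,0,\sqrt{x_0})$. For small $\varepsilon$, Lemma 2 therefore applies with $1-\beta\ge c$, $|\kappa|\le1$ and $p\le1/a+1/2$.

Let $\|f\|_\infty=1$ and $u=(\hat G-z)^{-1}f$. Taking $k=\|u\|_\infty/2$ in (5) gives
$$\|u\|_\infty^p\le C\sum_h|u_h|^{p-1}.$$

To bound the sum, put $p'=\max(2,1/a-1/2)$, so that $p-1\le p'<1/a$. Apply (6) with exponent $p'$ and $\kappa=0$. Its denominator is $1-(1-2/p')^2-x$, which is at least $c$ for small $\varepsilon$. Thus $\sum_h|u_h|^{p'}\le Cm$, and so $\sum_h|u_h|^{p-1}\le Cm$.

It follows that $\|R(z)\|_\infty\le Cm^{A(z)}$. Finally, the identity $\Re\sqrt w=\sqrt{(|w|+\Re w)/2}$ gives $A(z)\le A(x)-cy^2$ on the square.

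(b) Choose $0<\kappa_0<\min(\varepsilon/4,\sqrt{x_0})$. Then some $b\in(b_0,1)$ satisfies
$$1-b^2(1+\kappa_0^2)\ge\max(0,\,x_0-\kappa_0\varepsilon/4).$$
Put $p_1=2/(1-b)$, and take $\kappa=\pm\kappa_0$ with the sign of $y$. In the stated region,
$$x_0-x+\kappa_0|y|\ge\tfrac12\kappa_0|z-x_0| .$$
The denominator in (6) is therefore at least $\kappa_0|z-x_0|/4$. Hence $\|R(z)\|_{p_1}\le C$, which proves (b). ∎

## Appendix B. Proof of Theorem 1

**Lemma 4.** There are $a_1\in(0,a)$ and $T>0$, depending only on $\eta$, such that for all sufficiently large $m$,
$$\|P^t\|_\infty\le C\frac{m^a}{\sqrt L}e^{-|t-t_0|/\sqrt L}+Cm^{a_1}\qquad(t\ge0),\tag{7}$$
$$\|(t\hat M)^nP^t\|_\infty\le Cm^{a_1}\qquad(t\ge TL,\ n=0,1,2).\tag{8}$$

*Proof.* Fix $a_1\in(1/p_1,a)$. Expanding $R$ at the origin shows that
$$(t\hat M)^nP^t=\frac1{2\pi i}\oint\Big(\frac tz\Big)^n\Big(1-\frac\eta z\Big)^tR(z)\frac{dz}z$$
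for any simple contour that encloses $0$ and leaves $[1,\infty)$ outside. We will use
$$|1-\eta/z|^2=1-2\eta(\Re z-x_0)/|z|^2 .\tag{9}$$

Put $x_1=x_0+\kappa_0\varepsilon/4$, and let $x\in[x_0-\varepsilon,x_1]$. Our contour is symmetric about the real axis. Its upper half consists of:

- the vertical segment from $x$ to $x+i\varepsilon$;
- the horizontal segment from there to $x_1+i\varepsilon$;
- the ray $\Re z=x_0+\kappa_0\Im z/4$, up to $|z|=3(t+1)$;
- the counterclockwise arc of that circle, up to the negative real axis.

Lemma 3(a) applies on the first piece, and Lemma 3(b) applies on the others.

On the rays, (9) gives $|1-\eta/z|^t\le e^{-ct/|z|}$. On the arc, $|1-\eta/z|^t\le e$ and $t/|z|\le1$. Since $\int_{1/6}^\infty\tau^{n-1}e^{-c\tau}d\tau<\infty$, the rays and the arc contribute at most $Cm^{1/p_1}$.

To prove (8), take $x=x_1$, so that the horizontal segments disappear. On the vertical segment, $|1-\eta/z|\le1-c$ and $\|R\|_\infty\le C\sqrt m$. Its contribution is at most $Ct^n(1-c)^t\sqrt m$. This is bounded for $t\ge TL$ if $T$ is large. The case $n=0$ also proves (7) for these $t$.

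Now let $t<TL$ and $n=0$. Take $x=x_0\pm\eta/(4\sqrt L)$, with the sign of $t-t_0$. On the horizontal segments, (9) gives $|1-\eta/z|^t\le e^{C\sqrt L}$. They contribute at most $Cm^{1/p_1}e^{C\sqrt L}\le Cm^{a_1}$.

On the vertical segment, (9) gives
$$|1-\eta/z|^t\le(\eta/x-1)^te^{C\sqrt L\,y^2}.$$
For large $m$, the factor $e^{-cLy^2}$ from Lemma 3(a) dominates the last exponential. Integrating in $y$ bounds the contribution by $CL^{-1/2}m^{A(x)}(\eta/x-1)^t$. Since $A'(x_0)=1/(4b_0)$ and $t<TL$, Taylor expansion gives
$$
\begin{aligned}
LA(x)+t\log(\eta/x-1)&=aL+\frac4\eta(x-x_0)(t_0-t)+O(1)\\
&=aL-\frac{|t-t_0|}{\sqrt L}+O(1).
\end{aligned}
$$
This proves (7). ∎

The next lemma controls late times without any assumption on the condition number of $\hat M$.

**Lemma 5.** For every $h$, the curve $\tau\mapsto(I+\tau\hat M)^{-1}\mathbf 1_h$, $\tau\ge0$, has $\ell^1$ length at most $1+2L$.

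*Proof.* The curve equals $\mathbf 1_h-\rho(\tau)$, where $\rho=\tau(\tau+\hat G)^{-1}\mathbf 1_h$. We have $\rho\ge0$ and $\mathbf 1^T\rho\le1$. By the spectral theorem, $\rho_h$ increases from $0$ to $1$.

Put $\phi=\rho/\rho_h$, and let $J$ be the set of indices other than $h$. Then
$$\phi_J=(\tau+\hat G_{JJ})^{-1}(-\hat G_{Jh}).$$
This vector is nonnegative and entrywise nonincreasing in $\tau$. It is also at most $\mathbf 1$, because $(\tau+\hat G_{JJ})(\mathbf 1-\phi_J)\ge0$.

Differentiating $\rho_l=\rho_h\phi_l$ now gives $|\rho_l'|\le2\rho_h'\phi_l-\rho_l'$. Hence
$$\|\rho'\|_1\le2\rho_h'\min(m,1/\rho_h)-(\mathbf 1^T\rho)' .$$
The integral of the right side is $2(1+L)-1$. ∎

**Lemma 6.** On the harmonic feeder, $(R(x_0)\mathbf 1)_1\ge cm^a$.

*Proof.* Put $z=\eta/8=a(1-a)$ and $u=(I-zM)^{-1}\mathbf 1$. By (4) and the Neumann series, $R(x_0)\mathbf 1\ge u\ge\mathbf 1$.

Let $U_h=(u_1+\dots+u_h)/h$. Subtracting consecutive rows of $u=\mathbf 1+zMu$ gives
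$$u_{h+1}=u_h-\frac{zU_h}{h+1}.$$
In particular, $U_h\le u_1$. For $\chi\in\{a,1-a\}$, put $\ell_h^\chi=u_h-\chi U_h$. Using $\chi-z=\chi^2$, we find
$$\ell^\chi_{h+1}=\Big(1-\frac\chi{h+1}\Big)\ell_h^\chi+\frac{\chi zU_h}{(h+1)^2}.$$
Both sequences are therefore nonnegative.

From $\ell_m^{1-a}\ge0$ we get $U_m\le u_m/(1-a)$, and hence $\ell^a_m\ge1-2a$. On the other hand, $(h+2)^a(1-\frac a{h+1})\le(h+1)^a$, so the recursion gives
$$(m+1)^a\ell_m^a\le u_1\Big(2^a+\sum_{h\ge1}\frac{(h+2)^a}{(h+1)^2}\Big)\le Cu_1 .$$
Thus $u_1\ge cm^a$. ∎

*Proof of Theorem 1.* If no constraint is active, both gains are zero. Otherwise, diagonalizing $P$ shows that $1\le\Omega_{\rm step}\le\Omega_{\rm var}\le Cm$. We may therefore assume that $m$ is large.

The upper bound on $\Omega_{\rm step}$ follows from (7). For $\Omega_{\rm var}$, put $Q_t=I+t\hat M$ and observe that
$$g(t)=-\eta P^{t-1}Q_{t-1}Q_t\,\big(Q_{t-1}^{-1}-Q_t^{-1}\big).$$
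By (8) and Lemma 5,
$$\sum_{t\ge TL+1}\|g(t)\mathbf 1_h\|_1\le CLm^{a_1}.$$
Using (7) for the earlier times, we obtain, for every $W\ge0$,
$$\sum_{|t-t_0|\ge W\sqrt L}\|g(t)\mathbf 1_h\|_1\le Ce^{-W}m^a+CLm^{a_1}.\tag{10}$$
Taking $W=0$ gives $\Omega_{\rm var}\le Cm^a$.

On the harmonic feeder, summing the geometric series and applying Lemma 6 gives
$$\sum_{t\ge0}(-1)^t(g(t)\mathbf 1)_1=(R(x_0)\mathbf 1)_1\ge cm^a .$$
Hence the disturbance $d(t)=(-1)^t\delta\mathbf 1$ attains the lower bound on $\Omega_{\rm var}$.

Now fix a sufficiently large constant $W$ in (10). For large $m$,
$$\sum_{|t-t_0|<W\sqrt L}|(g(t)\mathbf 1)_1|\ge cm^a .\tag{11}$$
This sum has $O(\sqrt L)$ terms, so one of them is at least $cm^a/\sqrt L$. For that $t$, either $|(P^t\mathbf 1)_1|$ or $|(P^{t-1}\mathbf 1)_1|$ is at least half as large. One of the steps $d=\pm\delta\mathbf 1$ then produces the stated violation. ∎

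## Appendix C. Proofs of Proposition 1, Theorem 2, Corollary 1 and Theorem 3

*Proof of Proposition 1.* Let $\delta=\|d\|_\infty$, $\hat M=M/\sigma_{\max}$ and $\xi=s^2\sigma_{\max}(\lambda_{\max}-\lambda_{\min})$. If $v_h^*$ is the limit at bus $h$, then $\xi_h(t+1)$ is the projection of $\xi_h(t)+\eta(v_h(t)-v_h^*)$ onto a half-line. Put
$$w(t)=\xi(t+1)-\xi(t),\qquad y(t)=v(t)-v(t+1)=\hat Mw(t).$$

Projections are nonexpansive, and the initial state is an equilibrium for $d=0$. Therefore
$$|w_h(0)|\le\eta\delta,\qquad |w_h(t+1)|\le|w_h(t)-\eta y_h(t)| .$$
Fix a finite horizon, and let $N_h^2=\sum_ty_h(t)^2$ over that horizon. Squaring and summing gives
$$\sum_tw_h(t)y_h(t)\le x_0(N_h^2+\delta^2).$$

Since $w=\hat Gy$ and $\hat G$ has nonpositive off-diagonal entries, Cauchy–Schwarz bounds the left side below by $N_h(\hat GN)_h$. Thus $(\hat GN)_h\le x_0(N_h+\delta)$ whenever $N_h>\delta$.

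Put $E=[N-\delta\mathbf 1]_+$. If $E_h>0$, then $(\hat GE)_h\le(\hat GN)_h$. If $E_h=0$, then $(\hat GE)_h\le0$. In both cases $((\hat G-x_0)E)_h\le\eta\delta$.

The matrix $(\hat G-x_0)^{-1}$ is entrywise nonnegative, by its Neumann series. Hence $E\le2\delta(R(x_0)-I)\mathbf 1$, and Lemma 3(a) gives $N_h\le Cm^a\delta$, uniformly in the horizon. The bound on $V(t)$ follows by Cauchy–Schwarz.

For large $m$, the lower bound follows from (11) by Cauchy–Schwarz. For the finitely many remaining $m$, it follows from $(g(1)\mathbf 1)_1\neq0$. ∎

*Proof of Theorem 2.* Number the microgenerators from the far end, so that $M_{hk}=M_{kk}$ for $h\le k$. We first show that
$$F(\zeta):=(S(\zeta)\mathbf 1)_1=\frac1{\det(I+MK(\zeta))}.\tag{12}$$
Replace the first column of $I+MK$ by $\mathbf 1$. Then subtract $M_{kk}K_k$ times this column from column $k$, for each $k\ge2$. The result is lower triangular with unit diagonal. Cramer's rule now gives (12).

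On $|\zeta|>1$, the function $F$ is analytic and bounded by $\Omega_{\rm var}$. It has no zeros there, because $K$ has no poles. Moreover $F(\infty)=1$. Thus $\log(\Omega_{\rm var}/|F|)$ is a nonnegative harmonic function of $1/\zeta$ on the unit disc. Harnack's inequality gives
$$\log\Omega_{\rm var}-\log|F(r)|\le\frac{r+1}{r-1}\log\Omega_{\rm var}.$$
This is the first bound. The second follows by letting $r\to\infty$, since
$$\det(I+MK(r))=1+r^{-1}\sum_h\alpha_hM_{hh}+O(r^{-2}).\qquad∎$$

*Proof of Corollary 1.* Part 1 follows from Theorem 2 and (4).

In part 2, the hypothesis implies $|\det S(r)|\le\det S_\eta(r)$. Let $\sigma_j$ be the eigenvalues of $M$. By concavity of the logarithm,
$$-\log\det S_\eta(r)=\sum_j\log\Big(1+\frac{\eta\,\sigma_j}{(r-1)\sigma_{\max}}\Big)\ge\frac{\operatorname{tr}M}{\sigma_{\max}}\log\Big(1+\frac\eta{r-1}\Big).$$
Now apply Theorem 2 and (4). ∎

*Proof of Theorem 3.* Let $\nu$ collect all the multipliers. Under (3), its update map is nonexpansive in the Euclidean norm. Therefore
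$$\gamma V(t)\le\|\nu(t+1)-\nu(t)\|_2\le\|\nu(1)-\nu(0)\|_2\le\gamma\sqrt{2m}\,\|d\|_\infty .$$
This proves part 1.

For part 2, let $n=m-1$ and $\epsilon>0$. Connect bus $2$ to the PCC and to each of the buses $3,\dots,m$ by lines of impedance magnitude $\epsilon$. Connect bus $1$ to bus $2$ by a line of impedance magnitude $\epsilon(\sqrt n-1)$. Then
$$M\mathbf 1_1=\epsilon\phi,\qquad M\mathbf 1_2=\epsilon\mathbf 1,\qquad\text{where }\phi=(\sqrt n,1,\dots,1)^T .$$

Choose the equilibrium as follows. Bus $1$ is at $v_{\min}$, with $q_1$ strictly within its limits. Every other bus is at $v_{\max}$ and $q_{\max}$. All $2m-1$ corresponding multipliers are positive. Suitable $q^0$ and $v^0$ realize this state.

Apply the step $d=\delta(-1,1,\dots,1)^T$. It is cancelled exactly by
$$\Delta q=\frac{\delta}{s\epsilon(\sqrt n-1)}\big(2\,\mathbf 1_1-(\sqrt n+1)\mathbf 1_2\big).$$
This change lowers $q_2$, so the constraints remain feasible for small $\delta$.

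Let $B$ consist of $sM$ stacked on rows $2,\dots,m$ of $I$. Let $e$ collect the deviations of $v$ and of $q_2,\dots,q_m$. While the active multipliers stay positive and the other constraints stay slack,
$$e(t)=(I-\gamma BGB^T)^t\begin{bmatrix}d\\0\end{bmatrix}.$$
Since $2B^TB\preceq\Phi^T\Phi$, condition (3) gives $0\preceq\gamma BGB^T\preceq I$. This linear sequence therefore converges to the orthogonal projection of $(d,0)$ onto $(\operatorname{range}B)^\perp$, which does not depend on $\gamma$.

As $\epsilon\to0$, the range of $B$ tends to the span of $(\phi,0)$ and $\{0\}\times\mathbb R^n$. The first component of the projection thus tends to
$$d_1-\phi_1\frac{\phi^Td}{\|\phi\|_2^2}=-\frac{\sqrt n+1}2\,\delta<-\frac{\sqrt m}2\,\delta .$$
Fix $\epsilon$ small enough that the strict inequality holds. For each admissible $\gamma$, there is then a finite $t$, independent of $\delta$, at which the linear sequence has $e_1(t)<-\frac12\sqrt m\,\delta$. For sufficiently small $\delta$, the algorithm follows this sequence up to that time. Bus $1$ then lies more than $\frac12\sqrt m\,\delta$ below $v_{\min}$. ∎
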